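\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\gL}{\mathrel{\mathcal{L}}}
\newcommand{\gR}{\mathrel{\mathcal{R}}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\suf}{\mathrm{suf}}

\begin{document}

\title{Universal First-Order Quantification over Automata on Countable Linear Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Universal Quantification on Countable Linear Orderings}
\institute{}
\maketitle

\begin{abstract}
Automata-based decision procedures need an operation on automata for each
logical construct. Boigelot, Fontaine and Vergain gave a direct algorithm for
universal first-order quantifiers over the natural numbers, and proposed to
extend it to automata on linear orderings. Over dense domains these automata
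cannot always be complemented, so even the existence of the operation is in
question. We show that it exists on all countable linear orderings, the
rationals included. Our construction takes an arbitrary automaton of size $s$
and runs in time $2^{\mathrm{poly}(s)}$, provided that the limit transitions of
the result are described by a test instead of being listed. In terms of the
number $n$ of states alone, and over unrestricted alphabets, the worst-case
number of states of the result is $2^{2^{\Theta(n)}}$. Countability cannot be
dropped: over the reals, universal quantification of a four-state automaton
yields a language that no automaton accepts.
\end{abstract}

\section{Introduction}

Since the work of B\"uchi~\cite{Buchi62}, formulas with unary predicates over
$\mathbb{N}$ have been decided by translating them into automata, one connective
or quantifier at a time. Other ordered domains, such as $\mathbb{Q}$ and
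$\mathbb{R}$, arise when reasoning about dense time. The automata on linear
orderings of Bruy\`ere and Carton~\cite{BC07,BeC06} can read predicates over
these domains, and their emptiness over $\mathbb{Q}$ or $\mathbb{R}$ is decidable
in polynomial time~\cite{BFV24}.

The difficult step of the translation is universal quantification. For B\"uchi
automata, Boigelot, Fontaine and Vergain~\cite{BFV23} showed how to apply a
universal first-order quantifier in exponential time without complementing.
They left the generalization to automata on linear orderings as future work,
with $\mathbb{R}$ as an intended application.

Two cases follow from earlier results. On countable \emph{scattered} orderings,
i.e., those that do not embed $\mathbb{Q}$, automata can be
complemented~\cite{RC05,Colcombet10}, and a universal quantifier can be applied
by complementing twice. On arbitrary orderings, Cristau~\cite{Cristau09} builds
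an automaton for every first-order formula over the order and unary predicates,
by way of temporal logic. Neither result gives an operation on arbitrary automata
over a dense domain. The second one starts from a formula, and automata express
properties that are not first-order. The first one does not extend, because
complementation fails beyond scattered orderings~\cite{BBCR10}. The algebras of
Carton, Colcombet and Puppis~\cite{CCP18} support all monadic second-order
operations on countable words, but they recognize more languages than automata
do.

The contribution of this paper is an algorithm that applies a universal
first-order quantifier to any automaton on linear orderings, and whose result is
correct on all countable orderings at once. From $n$ states and $m\geq 1$ limit
sets, it produces $2^{O(m^2n^6)}$ states. Over $\mathbb{N}$ this bound is weaker
than the one of~\cite{BFV23}; the gain lies in the range of domains. We prove that
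$2^{\Omega(m)}$ states can be necessary for $m = 2^{\Omega(n)}$, already over
$\mathbb{Q}$, with alphabets that grow with $n$. The blowup is therefore doubly
exponential in the number of states, in contrast with B\"uchi automata. We also
prove that no such operation exists for arbitrary automata over $\mathbb{R}$.

We use several known techniques. Our monoid is a compressed form of the usual
monoid of path summaries (see~\cite{RC05,BrC26}), and its analysis by Green's
relations follows~\cite{CCP18,CS15}. Condensation arguments go back
to~\cite{LL66,Shelah75}. Building an automaton from Simon's factorizations of
bounded height~\cite{Simon90} is the method of Colcombet~\cite{Colcombet10} for
scattered orderings. We keep the height polynomial thanks to a theorem of
Jecker~\cite{Jecker21}; see~\cite{GMT25} for a related use of regular classes on
finite words. The main new ingredient is an automaton that computes \emph{lower
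approximations} of values in the monoid, and remains sound on dense words.

\section{Basic notions}

\subsection{Words}

A \emph{word} is a map from a linear ordering of \emph{positions} to a finite
alphabet, up to isomorphism. Words are non-empty, except for the prefix at the
first cut and the suffix at the last one. A \emph{cut} splits the positions into
an initial and a final segment. The cuts form a complete linear ordering with two
endpoints, and each position $x$ lies between two consecutive cuts $x^-$ and
$x^+$. A cut is a \emph{left limit} if it is not the first one and has no
predecessor. \emph{Right limits} are symmetric, and a \emph{gap} is a limit on
both sides. Every infinite word has a limit cut.

The \emph{factor} of $u$ between cuts $c<d$ is written $u[c,d]$. We write
$\prod_{i\in I}u_i$ for concatenation along an ordering $I$, and $u^\omega$,
$u^{-\omega}$ for the powers of $u$ along $\mathbb{N}$ and its reverse. A word or
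a product is \emph{discrete} if it is indexed by an interval of $\mathbb{Z}$.

The \emph{shuffle} of a finite set $K\neq\emptyset$ of letters is the word over
$K$, indexed by $\mathbb{Q}$, in which every letter occurs densely. It is unique
by a back-and-forth argument. Substituting words for its letters gives the shuffle
of these words. If an infinite dense ordering is finitely colored, then it has a
non-empty open interval in which every color that occurs is dense: take one with
as few colors as possible.

\begin{lemma}\label{lem:cond}
Let some pairs $c<d$ of cuts of a countable word be called \emph{good}. Assume
that
\begin{enumerate}
\item[(i)] pairs of consecutive cuts are good,
\item[(ii)] if $(c,d)$ and $(d,d')$ are good, then so is $(c,d')$,
\item[(iii)] if $d$ is a left limit and all pairs in $[c,d)$ are good, then
$(c,d)$ is good, and symmetrically for right limits.
\end{enumerate}
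If some pair is not good, then the cuts are partitioned into closed intervals,
called \emph{blocks}, within which all pairs are good, and which have the following
property. For every finite coloring of the blocks, there is a non-empty dense
interval $\mathcal{I}$ of blocks without endpoints such that
\begin{itemize}
\item the one-cut blocks, the larger blocks, and each color that occurs in
$\mathcal{I}$ are dense in $\mathcal{I}$, and
\item $(\max C,\min D)$ is not good for some blocks $C<D$ of $\mathcal{I}$.
\end{itemize}
\end{lemma}

\begin{proof}
Call two cuts equivalent if all pairs in the closed interval between them are
good. By (ii) this is an equivalence with convex classes, and by (iii) the classes
contain their bounds. These are the blocks, and there are at least two.

For blocks $C<D$, there is a position between $\max C$ and $\min D$. By (i), its
two cuts lie in one block, which is strictly between $C$ and $D$. So the larger
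blocks are dense. There are countably many of them, whereas the open intervals of
a complete dense ordering are uncountable. Hence the one-cut blocks are dense too.
Choose an open interval $\mathcal{I}$ in which every color that occurs is dense.
If the last assertion failed, then by (ii) all cuts of $\mathcal{I}$ would be
equivalent. \qed
\end{proof}

\subsection{Automata}

An \emph{automaton}~\cite{BC07} has a finite set $Q$ of states, some of which are
initial or accepting. It has \emph{successor transitions} $(p,a,q)$, and
\emph{limit transitions} $P\to q$ and $q\to P$, where $\emptyset\neq P\subseteq Q$.
The sets $P$ that occur in them are its \emph{limit sets}.

A \emph{path} reading $w$ assigns a state $\rho(c)$ to each cut $c$ in such a way
that
\begin{itemize}
\item $(\rho(x^-),w(x),\rho(x^+))$ is a transition for each position $x$,
\item at a left limit $c$, one has $P\to\rho(c)$, where $P$ is the set of states
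visited arbitrarily close to $c$ on its left,
\item at a right limit $c$, one has $\rho(c)\to P$, with $P$ defined symmetrically.
\end{itemize}
An \emph{accepting run} is a path from an initial state to an accepting one.

\subsection{Monoids}

In a finite monoid $M$, write $s\leq_{\mathcal J}t$ if $s\in MtM$. Green's
equivalences $\mathcal J$, $\mathcal R$ and $\mathcal L$ relate $s$ and $t$ when,
respectively, $MsM=MtM$, $sM=tM$ and $Ms=Mt$, and
$\mathcal H=\mathcal R\cap\mathcal L$. A $\mathcal J$-class is \emph{regular} if it
contains an idempotent. We use the following standard facts~\cite{Pin}, where $J$
is a $\mathcal J$-class.
\begin{itemize}
\item (Stability.) If $s,st\in J$ then $st\gR s$. If $t,st\in J$ then $st\gL t$.
\item For $s,t\in J$, one has $st\in J$ iff some idempotent $e$ satisfies
$s\gL e\gR t$.
\item In $J$, each $\mathcal R$-class meets each $\mathcal L$-class, and all
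$\mathcal H$-classes have the same size. If $J$ is regular, then each of its
$\mathcal R$- and $\mathcal L$-classes contains an idempotent.
\item An idempotent is a left identity on its $\mathcal R$-class and a right
identity on its $\mathcal L$-class, and its $\mathcal H$-class is a group. Any two
idempotents of $J$ can be written as $xy$ and $yx$.
\end{itemize}
We call $J$ \emph{aperiodic} if it is regular and its $\mathcal H$-classes are
singletons. For idempotents $e,e'$ of such a class, let $[e,e']$ be the unique
element with $e\gR[e,e']\gL e'$. The facts above give
\[
[e,e]=e \qquad\mbox{and}\qquad [e,e']\,[e',e'']=[e,e''].
\]

\section{Representing Sets of Models}

\subsection{Encoding Interpretations}

Let $D$ be a linearly ordered domain. As in~\cite{BFV23}, an interpretation is
encoded by a word indexed by $D$, with one binary track per free variable. The
track of a unary predicate is its characteristic function. The track of a
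first-order variable has a single $1$, located at the value of the variable. An
automaton \emph{recognizes} a formula over $D$ if the words indexed by $D$ that it
accepts are the encodings of its models.

\subsection{Operations over Automata}

Conjunction, disjunction and existential quantification correspond to product,
union and projection, which are available on every domain. To describe universal
quantification, we write the alphabet as $\Sigma\times\{0,1\}$, where the last
track is that of the quantified variable. For a word $w$ over $\Sigma$ and a
position $x$, let $w_x$ be the word obtained by \emph{marking} $x$ with $1$ and
giving $0$ to all other positions. We define
\[
\forall\A=\{\,w \mid \A \mbox{ accepts } w_x \mbox{ for every position } x
\mbox{ of } w\,\}.
\]
If $\A$ recognizes $\varphi$ over $D$, then the words of $\forall\A$ indexed by $D$
encode the models of $\forall x\,\varphi$.

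\section{Universal Quantification}

\subsection{Principles}\label{sec:principles}

Fix an automaton $\A$ over $\Sigma\times\{0,1\}$ with a set $Q$ of $n$ states. Let
$\PP$ consist of its limit sets and of $Q$, and let $m=|\PP|$. This section
establishes the following result.

\begin{theorem}\label{thm:main}
There is an automaton $\A'$ with $2^{O(m^2n^6)}$ states that accepts a countable
word iff it belongs to $\forall\A$. Its states and successor transitions can be
listed in time $|\Sigma|\,2^{O(m^2n^6)}$. Whether a given state and a given set form
a limit transition of $\A'$ can be decided in time $2^{O(m^2n^6)}$.
\end{theorem}

We first summarize the behavior of $\A$ on a word by polynomially many bits. For
$X\subseteq Q$ and $p,q\in X$, let
\[
\langle p,X,q\rangle=\{(P,p,r,q)\mid P\in\PP,\ r\in X\subseteq P\}.
\]
Let $M$ be the set of all unions of such sets, so that $|M|\leq 2^{mn^3}$.

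A \emph{trace} on a countable word $u$ over $M$ assigns a state $\rho(c)$ to each
cut, and a set $X_i\supseteq\{\rho(i^-),\rho(i^+)\}$ to each position $i$, with
$\langle\rho(i^-),X_i,\rho(i^+)\rangle\subseteq u(i)$. It must obey the limit
transitions of $\A$ as a path does, where the states of $X_i$ count as visited at
$i$. Its \emph{summary} is the triple $(p,X,q)$ formed by its first state, the set
of all states that it visits, and its last state. The \emph{value} $\pi(u)\in M$
is the union of the sets $\langle p,X,q\rangle$ over all these summaries. Thus
\begin{center}
$(P,p,r,q)\in\pi(u)$ iff some trace on $u$ from $p$ to $q$ stays in $P$ and
visits $r$.
\end{center}
A one-letter word $s$ has the value $s$, and $\pi$ is \emph{monotone}: enlarging
letters for inclusion can only enlarge the value. We also write $st$, $s^\omega$
and $s^{-\omega}$ for the values of these words, and $K^\eta$ for the value of the
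shuffle of $K\subseteq M$. Lemma~\ref{lem:assoc} below shows that $\pi$ is
associative. In particular $M$ is a monoid, whose identity
$1=\bigcup_p\langle p,\{p\},p\rangle$ is the value of the empty word.

For a letter $a$ of $\A$, let $h(a)$ be the union of the sets
$\langle p,\{p,q\},q\rangle$ over the transitions $(p,a,q)$. Since $Q\in\PP$, the
inclusion $\langle p,X,q\rangle\subseteq h(a)$ holds iff $X=\{p,q\}$ and $(p,a,q)$
is a transition. The paths reading a word are thus the traces on its image by $h$.
Call $s\in M$ \emph{accepting} if it contains some $(Q,p,r,q)$ with $p$ initial and
$q$ accepting. This property is preserved by enlarging $s$. If $w$ is countable
and $u$ is defined by $u(x)=h(w(x),0)$, then
\begin{equation}\label{eq:accept}
\A \mbox{ accepts } w_x \quad\mbox{iff}\quad
\pi(u_{<x})\,h(w(x),1)\,\pi(u_{>x}) \mbox{ is accepting.}
\end{equation}

It therefore suffices to certify lower bounds on the values of all prefixes and
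suffixes. An \emph{evaluator} is an automaton over $M$ whose states $y$ carry two
elements $\pre(y),\suf(y)\in M$. It is \emph{sound} if every accepting run $\rho$
on a countable word $u$ satisfies, at every cut $c$,
\[
\pre(\rho(c))\subseteq\pi(u_{<c})\qquad\mbox{and}\qquad
\suf(\rho(c))\subseteq\pi(u_{>c}).
\]
An accepting run is \emph{exact} if all these inclusions are equalities. We will
build a sound evaluator that has an exact run on every countable word.

\subsection{Construction}\label{sec:construction}

Let $J$ be an aperiodic $\mathcal J$-class of $M$. A \emph{$J$-labeling} of a word
over $M$ assigns an idempotent $e_c\in J$ to each cut $c$, and requires the
following.
\begin{enumerate}
\item[(C1)] If the letter $a$ lies between consecutive cuts $c<d$, then
$e_ca=ae_d=[e_c,e_d]$.
\item[(C2)] $e_c^\omega=e_c$ at each left limit $c$, and $e_c^{-\omega}=e_c$ at each
right limit $c$.
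\item[(C3)] The first and the last letter, when they exist, belong to $J$. So does
at least one of any two consecutive letters.
\item[(C4)] At each left or right limit, the set $K$ of letters that occur
arbitrarily close on that side satisfies $K\cap J\neq\emptyset$ or $K^\eta\in J$.
\end{enumerate}

The \emph{basic evaluator} $\E_1$ is the disjoint union of three kinds of
components. In the first two, a state is given by its pair $(\pre,\suf)$.
\begin{enumerate}
\item One component reads finite words. It has the states $(\ell,r)\in M^2$, the
transitions $((\ell,ar),a,(\ell a,r))$, and no limit transition. A state is initial
if $\ell=1$ and accepting if $r=1$.

\item For each idempotent $e$, one component reads only the word $eee\cdots$. It
has three distinct states $y_0,y_1,y_2$, which carry $(1,e^\omega)$, $(e,e^\omega)$
and $(e^\omega,1)$. Its transitions are $(y_0,e,y_1)$, $(y_1,e,y_1)$ and
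$\{y_1\}\to y_2$, with $y_0$ initial and $y_2$ accepting. A symmetric component
reads $\cdots eee$.

\item For each aperiodic class $J$ and idempotents $e_0,e_1\in J$, one component
guesses a $J$-labeling that begins with $e_0$ and ends with $e_1$. Its initial state
is used only at the first cut and carries $(1,[e_0,e_1])$. Its accepting state is
used only at the last cut and carries $([e_0,e_1],1)$. Its other states are pairs
$(e,b)$, where $e$ is the label of the cut, and $b$ is the letter just read, or
$\bot$ after a left-limit transition. They carry $([e_0,e],[e,e_1])$. Successor
transitions check (C1) and (C3). Limit transitions check (C2) and (C4), where $K$ is
read off the second components of the limit set.
\end{enumerate}
Altogether, $\E_1$ has $O(|M|^4)$ states.

Next, we define the \emph{substitution} $\E\circ\E'$ of two evaluators. It contains
the states of $\E$, and its initial and accepting states are those of $\E$. Each
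successor transition $\tau=(y,s,y')$ of $\E$ is replaced by a private copy of $\E'$,
as follows.
\begin{itemize}
\item The copy of a state $z$ carries $\pre(y)\,\pre(z)$ and $\suf(z)\,\suf(y')$.
\item All transitions of $\E'$ are copied. We add their variants in which a source
state that is initial is replaced by $y$, or a target state $z$ that is accepting
and has $\pre(z)=s$ is replaced by $y'$, or both. Limit sets are not affected by
these replacements.
\end{itemize}
Finally, each limit transition of $\E$ is kept, together with all its variants in
which arbitrary states of the copies are added to its limit set. If $|\cdot|$
counts states, then
\begin{equation}\label{eq:size}
|\E\circ\E'|\leq|\E|+|\E|^2\,|M|\,|\E'|.
\end{equation}

\subsection{Computation Steps}\label{sec:steps}

\begin{enumerate}
\item Compute $M$ with its product and its two infinite powers, and build $\E_1$.
\item Let $H=10\,(1+mn(2n^2+n))$, and build $\E_{k+1}=\E_1\circ\E_k$ for
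$1\leq k<H$.
\item Let $\A'$ have the same states, initial and accepting states, and limit
transitions as $\E_H$. Give it the transition $(y,a,y')$, for $a\in\Sigma$, iff
$(y,h(a,0),y')$ is a transition of $\E_H$ and $\pre(y)\,h(a,1)\,\suf(y')$ is
accepting.
\end{enumerate}

\subsection{Illustration}

The following situation explains why soundness is stated with inclusions. Suppose
that $f=f^\omega=f^{-\omega}$, and let $J$ be the class of $f$, which is aperiodic
by Lemma~\ref{lem:green} below. On any word whose letters all equal $f$, the
constant labeling by $f$ satisfies (C1)--(C4), and $\E_1$ announces the value $f$.
This is the true value of the words $f^\omega f^{-\omega}$ and
$(f^{-\omega})^\omega$, for instance. But the same labeling also fits the shuffle of
$\{f\}$, on which $\A$ may have additional traces that exploit density.
Lemma~\ref{lem:shuffle} shows that $f\subseteq f^\eta$. The evaluator may thus
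overlook traces, but it does not announce any that do not exist.

\subsection{Proof of Correctness}

\subsubsection{Properties of values.}
A value does not record the exact set of states that a trace visits. We first show
that, for countable words, what it does record is enough.

\begin{lemma}\label{lem:assoc}
Let $u=\prod_{i\in I}u_i$ be a countable word over $M$, and let $v$ be the word
$(\pi(u_i))_{i\in I}$. Then $\pi(u)=\pi(v)$.
\end{lemma}

\begin{proof}
A trace on $u$ gives a trace on $v$ with the same summary, by taking for $X_i$ the
set of states visited on $u_i$. Hence $\pi(u)\subseteq\pi(v)$.

Conversely, consider a trace $(\rho,(X_i))$ on $v$ that stays in $P_*\in\PP$ and
visits $r_*$. We will choose $r_i\in X_i$ and $P_i\in\PP$ with
$X_i\subseteq P_i\subseteq P_*$, where $r_*$ is one of the $r_i$ if it belongs to some
$X_i$. At each left or right limit $c$ of $I$ with limit set $P$, we require on that
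side of $c$ that
\begin{enumerate}
\item[(a)] $P_i\subseteq P$ for all $i$ close enough to $c$, and
\item[(b)] if $r\in X_i$ for positions $i$ arbitrarily close to $c$, then $r=r_i$ for
positions $i$ arbitrarily close to $c$.
\end{enumerate}
Since $(P_i,\rho(i^-),r_i,\rho(i^+))\in\pi(u_i)$, there is then a trace on $u_i$ from
$\rho(i^-)$ to $\rho(i^+)$ that stays in $P_i$ and visits $r_i$. By (a) and (b),
inserting these traces into $\rho$ preserves the limit sets at the limits of $I$. We
obtain a trace on $u$ with the same endpoints that stays in $P_*$ and visits $r_*$,
as needed.

\emph{Choice of $P_i$.} Give the positions of $I$ positive weights with a finite
sum, and let $\mu(c)$ be the total weight to the left of the cut $c$. The function
$\mu$ is strictly increasing and continuous. A \emph{candidate} for $i$ is a left
limit to the right of $i$, or a right limit to the left of $i$, whose limit set on
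the side facing $i$ includes $X_i$. We call this limit set the set of the candidate
$c$, and $|\mu(c)-\mu(i^-)|$ its distance. If there is no candidate, let $P_i=P_*$.
Otherwise, as $\PP$ is finite, we can choose $P_i$ such that for every candidate
there is one with set $P_i$ whose distance is no greater.

To check (a), let $c$ be a left limit with limit set $P$; the other case is
symmetric. Choose $c_0<c$ such that the trace stays in $P$ on $[c_0,c)$. For $i$
close to $c$, the cut $c$ is a candidate at a distance smaller than
$\mu(i^-)-\mu(c_0)$. So $P_i$ is the set of a candidate in $(c_0,c]$, and
$P_i\subseteq P$.

\emph{Choice of $r_i$.} Let $I_r=\{i\mid r\in X_i\}$. For $r\in Q$ and $a,b\in I$,
consider the sets
\[
I_r\cap(a,b),\qquad \{i\in I_r\mid i>a,\ I_r\cap(a,i)\mbox{ is finite}\},
\]
and the mirror image of the second one. Keep those that are infinite. They are
countably many, so we can pick pairwise distinct representatives for them, after
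reserving a position for $r_*$ if needed. Set $r_i=r$ when $i$ represents a set
built from $I_r$, and choose the remaining $r_i\in X_i$ freely. Suppose that $I_r$
accumulates at $c$ from the left, and let $a<c$. Either $I_r\cap(a,b)$ is infinite
for some $b<c$, or $I_r\cap(a,c)$ is a set of the second form. In both cases,
$r_i=r$ for some $i\in(a,c)$. This proves (b). \qed
\end{proof}

From now on, we use associativity and monotonicity without mention. By Ramsey's
theorem, the terms of any product $u_0u_1\cdots$ can be gathered into finite groups
$v_0v_1\cdots$ such that $v_1,v_2,\ldots$ have the same idempotent value. The next
lemma is standard for algebras of countable words~\cite{CCP18,CS15}.

\begin{lemma}\label{lem:green}
Let $e,e'$ be idempotents of a $\mathcal J$-class $J$. Then $e^\omega\gL e'^\omega$
and $e^{-\omega}\gR e'^{-\omega}$. If $e^\omega\in J$, then $e^\omega\gR e$ and $J$ is
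aperiodic. The symmetric statement holds for $e^{-\omega}$.
\end{lemma}

\begin{proof}
Writing $e=xy$ and $e'=yx$ gives $e^\omega=xe'^\omega$ and $e'^\omega=ye^\omega$. If
$e^\omega=ee^\omega$ is in $J$, then $e=e^\omega t$ for some $t$ by stability. Any $g$
in the $\mathcal H$-class of $e$ has a finite power equal to $e$, so
$g^\omega=e^\omega$. Thus $g=ge=gg^\omega t=g^\omega t=e$. The rest follows by
symmetry. \qed
\end{proof}

We need the usual way of reading a shuffle~\cite{BeC06,Cristau09}. Call a triple
$(p,X,q)$ \emph{$P$-admissible} if $X\subseteq P$, $P\to p$ and $q\to P$.

\begin{lemma}\label{lem:glue}
Let $u_1,\ldots,u_k$, with $k\geq1$, have traces with $P$-admissible summaries. Let
$G\subseteq P$ be a non-empty set of states $g$ with $P\to g\to P$. Assume that every
state of $P$ is in $G$ or is visited by one of the traces. Then, whenever
$p\to P\to q$, the shuffle of $u_1,\ldots,u_k$ has a trace with summary
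$(p,P\cup\{p,q\},q)$.
\end{lemma}

\begin{proof}
Use the given trace on each copy of $u_j$, and put $p$ and $q$ at the two ends. The
remaining cuts are the gaps of $\mathbb{Q}$. Distribute the states of $G$ over them
so that each is dense. Every limit set that is not internal to a copy is then equal
to $P$. \qed
\end{proof}

The following inequality is the property of automata on which the construction
rests.

\begin{lemma}\label{lem:shuffle}
Let $f=f^\omega=f^{-\omega}$. Let $K\subseteq M$ satisfy $faf=f$ for all $a\in K$, and
contain some $a_0\leq_{\mathcal J}f$. Then $f\subseteq K^\eta$.
\end{lemma}

\begin{proof}
We have $ff=ff^\omega=f$. Write $a_0=xfy$. Define words over $M$ by $z_0=f$ and
\[
z_{k+1}=\prod_{a\in K}z_k^\omega\,u_{k,a}\,z_k^{-\omega},\qquad
u_{k,a_0}=x\,z_k^\omega z_k^{-\omega}\,y,\qquad u_{k,a}=a\ \mbox{ for }a\neq a_0.
\]
By induction, $\pi(z_k)=f$ and $\pi(u_{k,a})=a$.

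Let $(P,p,r,q)\in f$, and take a trace on $z_n$ that witnesses it. Consider an
occurrence of $z_{k+1}$, and let $X$ be the set of states visited on it. Look at the
limit sets at the infinite ends of all the powers of $z_k$ displayed above. If one of
them differs from $X$, then some occurrence of $z_k$ visits a proper subset of $X$.
Starting from $z_n$, such a descent cannot happen $n$ times in a row. Hence there is
an occurrence of some $z_{k+1}$ for which all these limit sets equal $X$.

In this occurrence, the trace on each $u_{k,a}$ has an $X$-admissible summary. The
trace on $u_{k,a_0}$, say from $p_0$ to $q_0$, visits all of $X$, and its state $g$ at
the gap between $z_k^\omega$ and $z_k^{-\omega}$ satisfies $X\to g\to X$. By
Lemma~\ref{lem:glue}, the shuffle $\sigma$ of the words $u_{k,a}$ has a trace from
$q_0$ to $p_0$ inside $X$. So the word $z_k^{-\omega}\,y\,\sigma\,x\,z_k^\omega$ has a
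trace from $g$ to $g$ inside $X$. Insert it at the gap. If this gap splits $z_n$ as
$z'z''$, we obtain
\[
(P,p,r,q)\in\pi(z')\,f\,y\,K^\eta\,x\,f\,\pi(z'').
\]
Now $\pi(z')\in Mf$ and $\pi(z')\pi(z'')=f$. By stability, $\pi(z')$ is
$\mathcal H$-equivalent to $f$, hence equal to $f$ by Lemma~\ref{lem:green}.
Symmetrically, $\pi(z'')=f$. We have shown that $f\subseteq t$ for
$t=fyK^\eta xf$.

It follows that $f=f^{-\omega}f^\omega\subseteq t^{-\omega}t^\omega$. Since
$xffy=a_0$, regrouping gives
$t^{-\omega}t^\omega=(a_0K^\eta)^{-\omega}(a_0K^\eta)^\omega$. This is the value of a
shuffle of $K$, i.e., $K^\eta$. \qed
\end{proof}

\subsubsection{Soundness.}
Given a class $J$, call a factor \emph{long} if it is infinite or contains a letter
of $J$. Under (C3), every factor with at least two positions is long, and so is
every non-empty prefix or suffix.

\begin{lemma}\label{lem:label}
If a countable word $u$ has a $J$-labeling, then $[e_c,e_d]\subseteq\pi(u[c,d])$ for
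every long factor $u[c,d]$.
\end{lemma}

\begin{proof}
A \emph{witness} for cuts $c<d$ is an element $a\subseteq\pi(u[c,d])$ of $M$ with
$e_ca=ae_d=[e_c,e_d]$, which moreover belongs to $J$ if $u[c,d]$ is long. By
stability and aperiodicity, $[e_c,e_d]$ is the only element of $J$ that satisfies
these equations. It thus suffices to show that every pair has a witness. Call such
pairs good. We check the hypotheses of Lemma~\ref{lem:cond}.

Hypothesis (i) is (C1). For (ii), let $a,a'$ be witnesses for $(c,d)$ and $(d,d')$.
Then
\[
aa'e_{d'}=ae_da'=e_caa'=[e_c,e_d]\,e_d\,a'=[e_c,e_{d'}].
\]
If $u[c,d']$ is long, then $a$ or $a'$ is in $J$, and this equation forces
$aa'\in J$. So $aa'$ is a witness.

For (iii), choose cuts $c<c_0<c_1<\cdots$ converging to $d$, with the same label $e$
and with long factors between them. Then $e^\omega\subseteq\pi(u[c_0,d])$. By
Lemma~\ref{lem:green} and (C2), $e^\omega\gL e_d^\omega=e_d$, and thus
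$e^\omega=[e,e_d]$. So $(c_0,d)$ is good, and so is $(c,d)$. Right limits are
symmetric.

Suppose that some pair is not good. Color each block $[c,d]$ with $c<d$ by a witness
for $(c,d)$, choosing the letter itself if $u[c,d]$ is one letter. Give the one-cut
blocks an extra color. Let $\mathcal I$ be given by Lemma~\ref{lem:cond}, and let $K$
be the set of witnesses used in $\mathcal I$.

A one-cut block of $\mathcal I$ is a gap, so its label $f$ satisfies
$f=f^\omega=f^{-\omega}$. For any block $[c,d]$ of $\mathcal I$, the cut $c$ is a left
limit and $d$ is a right limit. Hence $e_c\gL f$ and $e_d\gR f$, by (C2) and
Lemma~\ref{lem:green}. If this block has the witness $a$, then
\[
faf=f\,e_ca\,f=[f,e_c]\,[e_c,e_d]\,[e_d,f]=f.
\]

We claim that $f\subseteq K^\eta$. If $K$ meets $J$, this is
Lemma~\ref{lem:shuffle}. Otherwise no block of $\mathcal I$ spans a long factor, so
each larger block spans a single letter. Then $K$ is the set of letters that occur
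near any one-cut block of $\mathcal I$, and (C4) gives $K^\eta\in J$. The element
$K^\eta$ is idempotent and equal to both of its infinite powers. By
Lemma~\ref{lem:green}, it is $\mathcal H$-equivalent to $f$, hence equal to $f$.

Finally, let $C<D$ be blocks of $\mathcal I$, and let $c=\max C$ and $d=\min D$. The
witnesses of the blocks between them form the shuffle of $K$. Therefore
$[e_c,e_d]=f\subseteq K^\eta\subseteq\pi(u[c,d])$, and $(c,d)$ is good. This
contradicts Lemma~\ref{lem:cond}. \qed
\end{proof}

\begin{theorem}\label{thm:sound}
Every evaluator $\E_k$ is sound.
\end{theorem}

\begin{proof}
All accepting runs of the first two kinds of components of $\E_1$ are exact. The
third kind is sound by Lemma~\ref{lem:label}, applied to prefixes and suffixes. It
remains to show that $\E\circ\E'$ is sound when $\E$ and $\E'$ are.

Let $\rho$ be an accepting run of $\E\circ\E'$ on a countable word $u$, and let $C$ be
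the set of cuts that carry a state of $\E$. It contains both extreme cuts. It is
closed, because a limit set containing a state of $\E$ only has transitions to and
from states of $\E$. So every position lies between two consecutive elements $c<d$ of
$C$.

Strictly between $c$ and $d$, no successor or limit transition changes the copy of
$\E'$ in use. As the cuts are completely ordered, a single copy is used there. The
part of $\rho$ from $c$ to $d$ thus comes from one transition
$(\rho(c),s,\rho(d))$ of $\E$, and from an accepting run of $\E'$ on $u[c,d]$ whose
last state $z$ has $\pre(z)=s$. This also holds when no cut lies between $c$ and $d$.
By soundness of $\E'$, we have $s\subseteq\pi(u[c,d])$.

These elements $s$ form a word whose cuts are the elements of $C$, and $\rho$
restricted to $C$ is an accepting run of $\E$ on it. Soundness of $\E$ gives the
required inclusions at the cuts of $C$. Multiplying them by the inclusions for $\E'$
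gives those at the other cuts. \qed
\end{proof}

\subsubsection{Completeness.}
Call a countable word \emph{simple} if $\E_1$ has an exact run on it. Finite words
are simple, and so are $eee\cdots$ and $\cdots eee$ for an idempotent $e$.

\begin{lemma}\label{lem:exact}
Let $u$ be a countably infinite word whose infinite factors all have their value in
one $\mathcal J$-class $J$. If $u$ satisfies (C3) and (C4), then it is simple. In
particular, the shuffle of any $K\subseteq M$ is simple.
\end{lemma}

\begin{proof}
Since $\pi(u)\in J$, all long factors have their value in $J$. Let $d$ be a left
limit. By Ramsey's theorem, some factor ending at $d$ is an $\omega$-product of long
factors with the same idempotent value $e$, and then $e,e^\omega\in J$. The symmetric
fact holds at right limits. As $u$ has a limit cut, $J$ is aperiodic by
Lemma~\ref{lem:green}.

Let $\ell_c$ and $r_c$ be the values of the prefix and the suffix at a cut $c$. If $c$
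is not extreme, then $\ell_c$, $r_c$ and $\ell_cr_c$ are in $J$, so there is an
idempotent $e_c$ with $\ell_c\gL e_c\gR r_c$. Label the first cut by an idempotent
$e_0\gR\pi(u)$, and the last one by an idempotent $e_1\gL\pi(u)$. By stability,
$\ell_c=[e_0,e_c]$ except at the first cut, and $r_c=[e_c,e_1]$ except at the last.
So these labels give an exact run if they satisfy (C1) and (C2).

Let $a$ be the letter between consecutive cuts $c<d$. If $c$ is not the first cut,
then $e_ca\gL\ell_ca=\ell_d\gL e_d$, and stability gives $e_ca=[e_c,e_d]$. If $c$ is
the first cut, then $a=\ell_d=[e_c,e_d]$, with the same conclusion. The equation for
$ae_d$ is symmetric. At a left limit $d$, with $e$ as above, we have
$e_d\gL\ell_d\gL e^\omega\gL e_d^\omega$. Lemma~\ref{lem:green} then gives
$e_d^\omega\gR e_d$, so $e_d^\omega=e_d$. Right limits are symmetric.

Each infinite factor of a shuffle contains a copy of that shuffle, so its value is
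$\mathcal J$-equivalent to $K^\eta$. Conditions (C3) and (C4) clearly hold in this
case. \qed
\end{proof}

One-letter words have \emph{height} $0$. A product $\prod_iu_i$ has height at most
$k+1$ if each $u_i$ has height at most $k$ and the word $(\pi(u_i))_i$ is simple. By
induction on $k'$, if the $u_i$ have height at most $k$ and $(\pi(u_i))_i$ has height
at most $k'$, then $\prod_iu_i$ has height at most $k+k'$. Discrete words have height
at most $3$: form finite groups by Ramsey's theorem, evaluate the at most two infinite
powers of idempotents, and multiply the results.

The \emph{depth} of $s\in M$ is the largest length of a chain of regular classes
$J_1>_{\mathcal J}\cdots>_{\mathcal J}J_k\geq_{\mathcal J}s$. It is at least $1$, since
the identity is idempotent.

\begin{lemma}\label{lem:height}
A countable word whose value has depth at most $k$ has height at most $10k$.
\end{lemma}

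\begin{proof}
We use induction on $k$. The case $k=0$ is vacuous.

\emph{Step 1.} Let $J$ be a regular class of depth at most $k$, and let $v$ be a
countable word with $\pi(v)\geq_{\mathcal J}J$. We show that $v$ has height at most
$10k-4$.

Call a factor of $v$ \emph{small} if it is one letter or its value is not in $J$. In
the latter case the value is strictly above $J$, so its depth is less than $k$. Small
factors thus have height at most $10(k-1)$, and their own factors are small. Call two
positions equivalent if the factor from one to the other, both included, is a finite
product of small factors. This is an equivalence with convex classes. By countability,
each class is a discrete product of small factors, and so has height at most $10k-7$.

Let $v'$ be the word formed by the values of the classes. A factor of $v'$ with at
least two positions has its value in $J$, for otherwise it would come from a small
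factor of $v$. Among two consecutive letters of $v'$, one is in $J$, for otherwise the
two classes would both be small and would be merged.

By Zorn's lemma, choose a maximal family of disjoint factors of $v'$ that are shuffles
of sets of letters. Replace each of them by its value, which is in $J$. The resulting
word $v''$ retains the two properties of $v'$ just stated. Moreover, each infinite
factor of $v''$ contains a letter of $J$. Otherwise it would be a dense factor of $v'$
disjoint from the family, and would contain a further shuffle. Hence $v''$ satisfies
(C4).

If $v''$ is finite, it is simple. If it is infinite, remove its first letter if there
is one and it is not in $J$, and do the same with its last letter. What remains
satisfies (C3), and is simple by Lemma~\ref{lem:exact}. So $v''$ has height at most
$2$, $v'$ has height at most $3$, and $v$ has height at most $10k-4$.

\emph{Step 2.} Let $\pi(u)$ have depth at most $k$. Call a factor of $u$ \emph{tame} if
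it is one letter or is contained in a factor with an idempotent value. By Step~1, tame
factors have height at most $10k-4$.

By Ramsey's theorem, for each cut $c$ other than the first, there is $c'<c$ such that
$u[c',c]$ is one letter or an $\omega$-product of tame factors. Symmetrically, we get
$c''>c$ for each cut other than the last. The intervals $(c',c'')$, taken half-open at
the extreme cuts, form an open cover of the cuts, which are compact for the order
topology. Extract a finite subcover, and split $u$ at all the cuts $c',c,c''$ that it
involves. Each piece lies within some $u[c',c]$ or $u[c,c'']$, so it is a discrete
product of tame factors. The pieces have height at most $10k-1$, and $u$ has height at
most $10k$. \qed
\end{proof}

\begin{theorem}\label{thm:complete}
The evaluator $\E_H$ has an exact run on every countable word over $M$.
\end{theorem}

\begin{proof}
An exact run of $\E_1$ on $(\pi(u_i))_i$ and exact runs of $\E_k$ on the $u_i$ combine
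into an exact run of $\E_1\circ\E_k$ on $\prod_iu_i$. So $\E_k$ has an exact run on each
word of height at most $k$. By Lemma~\ref{lem:height}, it remains to bound all depths by
$1+mn(2n^2+n)$.

Call a sequence of idempotents $e_1,\ldots,e_k$ \emph{decreasing} if
$e_ie_j=e_je_i=e_j$ for $i<j$. A chain of $k$ regular classes yields a decreasing
sequence of $k$ distinct idempotents. Indeed, if $e$ and $f=xey$ are idempotent, then
$f'=eyfxe$ is an idempotent, $\mathcal J$-equivalent to $f$, with $ef'=f'e=f'$.
Jecker~\cite[Theorem~2]{Jecker21} proved that a decreasing sequence of idempotent
$N\times N$ Boolean matrices has at most $(N^2+N+2)/2$ distinct terms.

For $P\in\PP$ and $r\in Q$, let $B_{P,r}(s)$ be the Boolean matrix of the pairs $(p,q)$
with $(P,p,r,q)\in s$, and let $A_P(s)=\sum_rB_{P,r}(s)$. By definition of traces,
\begin{equation}\label{eq:product}
\begin{aligned}
A_P(st)&=A_P(s)A_P(t),\\
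B_{P,r}(st)&=A_P(s)B_{P,r}(t)+B_{P,r}(s)A_P(t).
\end{aligned}
\end{equation}
The $mn$ maps
\[
s\mapsto\begin{pmatrix}A_P(s)&B_{P,r}(s)\\0&A_P(s)\end{pmatrix}
\]
are therefore multiplicative, and together they determine $s$. By Jecker's theorem with
$N=2n$, each of them changes its value at most $2n^2+n$ times along a decreasing
sequence. The bound follows. \qed
\end{proof}

We can now conclude that $\A'$ is correct. Let $w$ be countable and $u(x)=h(w(x),0)$. An
accepting run of $\A'$ on $w$ is an accepting run of $\E_H$ on $u$ that passes the test
of Step~3 of Section~\ref{sec:steps} at each position. By Theorem~\ref{thm:sound}
and~(\ref{eq:accept}), its existence implies $w\in\forall\A$. Conversely, if
$w\in\forall\A$, then by~(\ref{eq:accept}) the exact run given by
Theorem~\ref{thm:complete} passes every test.

\subsection{Complexity}

By~(\ref{eq:size}), $\A'$ has $|M|^{O(H)}=2^{O(m^2n^6)}$ states. To bound the running
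time, we need to compute in $M$. Its elements are found by testing which sets of
quadruples are unions of sets $\langle p,X,q\rangle$, and its product is given
by~(\ref{eq:product}).

There are at most $n^22^n$ summaries, and they compose by
$(p,X,q)(q,Y,r)=(p,X\cup Y,r)$. The summaries on the word $s^\omega$ are the triples
$(p,Y\cup X\cup\{q\},q)$ such that $X\to q$, and such that $(p,Y,p')$ and $(p',X,p')$ are
summaries on finite powers of $s$ for some $p'$. This gives the value $s^\omega$, and
symmetrically $s^{-\omega}$, in time $2^{O(n)}$. For shuffles, we use a saturation
similar to those of emptiness tests~\cite{Cristau09,BFV24}.

\begin{lemma}\label{lem:compute}
Given a non-empty $K\subseteq M$, one can compute $K^\eta$ in time $|K|\,2^{O(n)}$.
\end{lemma}

\begin{proof}
Let $T_a$ be the set of summaries on the letter $a$. Let
$T_\varepsilon=\{(p,\{p\},p)\mid p\in Q\}$ and $U=T_\varepsilon\cup\bigcup_{a\in K}T_a$.
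Let $T$ be the least set of triples closed under the following rules.
\begin{enumerate}
\item $TUT\subseteq T$.
\item If $(p,X,p)\in T$, then $(p,X\cup\{q\},q)\in T$ when $X\to q$, and
$(q,X\cup\{q\},p)\in T$ when $q\to X$.
\item If $p\to P\to q$, then $(p,P\cup\{p,q\},q)\in T$, provided that
\begin{itemize}
\item $T_\varepsilon$ contains a $P$-admissible triple,
\item the middle sets of the $P$-admissible triples of $U\cup UTU$ cover $P$, and
\item $UTU$ contains a $P$-admissible triple, or every $T_a$ with $a\in K$ does.
\end{itemize}
\end{enumerate}
The set $T$ can be computed within the stated time. We show that it is the set of
summaries on the shuffle $\sigma$ of $K$.

The words $\sigma\sigma$, $\sigma a\sigma$ for $a\in K$, $\sigma^\omega$ and
$\sigma^{-\omega}$ are all equal to $\sigma$, so Rules~1 and~2 only produce summaries on
$\sigma$. The same holds for Rule~3 by Lemma~\ref{lem:glue}, since its last condition
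ensures that every letter of $K$ is dense in the word obtained.

Conversely, fix a trace on $\sigma$. Each factor is one letter, or a copy of $\sigma$
with possibly one extra letter at each end. Call a pair of cuts good if its factor is
one letter, or if the summary on this copy is in $T$. In Lemma~\ref{lem:cond}, (i) is
trivial and (ii) follows from Rule~1. For (iii), let $X$ be the limit set at $d$. Choose
gaps $c<c_0<c_1<d$ with the same state $p$, such that the trace stays in $X$ on
$[c_0,d)$ and visits all of $X$ between $c_0$ and $c_1$. Then $(p,X,p)\in T$. So
$(c_0,d)$ is good by Rule~2, and $(c,d)$ is good by (ii).

Suppose that some pair is not good. Color each block by its summary, and by whether it
spans no letter, a given single letter, or an infinite factor. Let $P$ be the set of
states visited in the resulting interval $\mathcal I$. The limit sets on the outer sides
of its blocks all equal $P$. Their summaries are thus $P$-admissible, and they belong to
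$U\cup UTU$. They fulfil the three conditions of Rule~3; for the last one, note that if
no block of $\mathcal I$ spans an infinite factor, then each letter of $K$ is spanned by
one of them. So $(\max C,\min D)$ is good for all $C<D$ in $\mathcal I$, a contradiction.
Hence all pairs are good, and the summary of the whole trace is in $T$. \qed
\end{proof}

The states and successor transitions of $\E_1$ can now be listed, and its limit
transitions tested, in time $2^{O(mn^3)}$. For a given set of states of $\E\circ\E'$, the
limit transitions that use it are determined by those of one set of $\E$ or one set of
$\E'$. They can thus be computed level by level. This completes the proof of
Theorem~\ref{thm:main}.

Since $m\leq2^n$, the number of states of $\A'$ is at most $2^{2^{O(n)}}$. The next
result shows that a double exponential in $n$, and an exponential in $m$, cannot be
avoided.

\begin{theorem}\label{thm:lower}
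For each $k\geq1$, there is an automaton $\A_k$ with $6k+3$ states, $O(2^k)$ limit sets
and $O(2^k)$ letters, such that every automaton that agrees with $\forall\A_k$ on the
words indexed by $\mathbb{Q}$ has at least $2^{2^k}$ states. The same holds with the
ordinals below $\omega^\omega$ in place of $\mathbb{Q}$.
\end{theorem}

\begin{proof}
Let $N=2^k$, and let $\beta_1,\ldots,\beta_N$ enumerate $\{0,1\}^k$. The automaton has an
initial state $q_I$, an accepting state $q_F$, a state $q_\#$, and \emph{working} states
$(c,l,b)\in\{0,1,2\}\times\{1,\ldots,k\}\times\{0,1\}$. We call $c$ the \emph{control}.
Let $P_j$ be the set of working states with $b=\beta_j(l)$, and let $P'_j$ be its subset
with $c\neq2$. The letters are $g$, $\#$, a blank $\square$, and \emph{tests} $t_{c,j}$
for $c\in\{0,1,2\}$ and $1\leq j\leq N$. The transitions are the following.
\begin{itemize}
\item An unmarked $g$ leads from $q_I$ or any working state to any working state.
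\item An unmarked $\#$ or $t_{c,j}$ leads from a working state to any working state with
the same control. For $t_{c,j}$, if this control is $c$, the target must lie outside
$P_j$.
\item The states $q_I$ and $q_F$ loop on all unmarked letters. Every state $q$ loops on
an unmarked $\square$ and has the transitions $q\to\{q\}\to q$.
\item $P_j\to q_\#$, and $P'_j\to q$ for each $q\in P'_j$ with control $0$.
\item A marked $\#$ leads from $q_\#$ to $q_F$. Every other marked letter leads from $q_I$
to $q_F$.
\end{itemize}
Inside $P_i$, the test $t_{c,j}$ can be read with control $c'$ unless $(c',i)=(c,j)$.
For $S\in\{0,1\}^N$ and $1\leq j\leq N$, define
\begin{align*}
v_S&=\prod_{i=1}^N t_{2,i}\,t_{S(i),i}, &
s_j&=g\,\prod_{i<j}(t_{0,i}\,t_{1,i})\,\prod_{i\neq j}t_{2,i},\\
W_0&=\prod_S g\,v_S\,v_S, & W_j&=(W_{j-1}\,s_j)^\omega\,\#.
\end{align*}
Inside $P_i$, the word $v_S$ can be read with control $1-S(i)$ and with no other. The
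tests of $s_j$ cannot be read if $i<j$, can be read with control $0$ if $i\geq j$, and
can be read with control $2$ iff $i=j$.

We first check that $W_N\in\forall\A_k$. For $j<i$, the word $W_j$ can be read from $q_I$
or any working state so that the states after the first cut are exactly those of $P'_i$.
For $j=0$, this is because each of the controls $0$ and $1$ is used for $2^{N-1}\geq k$
values of $S$, and the state after $g$ is otherwise free. The induction step uses a
limit transition from $P'_i$. Now mark the last letter of an occurrence of $W_j$, with
$j\geq1$. Stay in $q_I$ until this occurrence. Then read each $W_{j-1}$ as above with
$i=j$, and each $s_j$ with control $2$, cycling through the $k$ states of $P_j$ with that
control. The limit set is $P_j$, which leads to $q_\#$ and then to $q_F$. Marks on other
letters are accepted directly from $q_I$.

Let $\B$ have fewer than $2^N$ states, and fix an accepting run of $\B$ on $W_N$. In each
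occurrence of $W_0$, there are $S\neq S'$ such that the run has the same state in the
middle of $v_Sv_S$ and, later, in the middle of $v_{S'}v_{S'}$. Duplicate the part between
these two cuts. This creates the factor $v_{S'}v_S$, and does not change the set of states
visited on the occurrence. Doing so in every occurrence preserves all limit sets. So $\B$
accepts the resulting word $W'$.

Suppose that $W'\in\forall\A_k$. Mark the last letter of a modified occurrence of $W_j$,
with $j\geq1$. An accepting run must reach $q_\#$ from some $P_i$, so it stays in $P_i$ on
a tail of the $\omega$-product. This tail contains $s_j$, hence $i\geq j$. The control $2$
occurs arbitrarily late in it, and can only be set by a letter $g$. Each $g$ is followed by
some $v_S$ or by the tests of some $s_{j'}$ with $j'\leq j$, hence $i\leq j$. So each
modified occurrence of $W_j$ contains a modified occurrence of $W_{j-1}$ that can be read
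inside $P_j$. Descending from $j=N$ to $j=1$, we find a modified occurrence of $W_0$ that
can be read inside every $P_j$. But its factor $v_{S'}v_S$ cannot be read inside $P_j$ when
$S(j)\neq S'(j)$. Hence $W'\notin\forall\A_k$.

Both $W_N$ and $W'$ are indexed by $\omega^N+1$, which settles the case of ordinals. For
$\mathbb{Q}$, replace each letter $a$ by $\sigma a\sigma$, where $\sigma$ is the shuffle of
$\{\square\}$. The paths of $\A_k$ on an unmarked $\sigma$ are exactly the constant ones, so
the same argument applies. \qed
\end{proof}

\section{Limitations}

Theorem~\ref{thm:main} assumes that the domain is countable and that the quantifier is
first-order. Neither assumption can be dropped, whatever the size allowed for the result.

\begin{theorem}\label{thm:reals}
There is an automaton $\A$ with four states, with $\Sigma=\{0,1\}$, such that no automaton
agrees with $\forall\A$ on the words indexed by $\mathbb{R}$.
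\end{theorem}

\begin{proof}
The states of $\A$ are the pairs of bits $(\lambda,\lambda')$, and all are initial and
accepting. A state is \emph{active} if it differs from $(0,0)$. There is a transition
$P\to(\lambda,\lambda')$ iff $\lambda$ tells correctly whether $P$ contains an active
state, and a transition $(\lambda,\lambda')\to P$ iff $\lambda'$ does. All successor
transitions are loops. Active states loop on marked letters and on the unmarked letter $1$,
and the state $(0,0)$ loops on unmarked letters.

In a path over $\mathbb{R}$, the set $C$ of reals read in an active state coincides with the
set of its accumulation points, i.e., it is perfect. Conversely, any perfect set determines
states that obey the limit transitions. Hence, if $w$ encodes $X\subseteq\mathbb{R}$, then
$\A$ accepts $w_x$ iff $x\in C\subseteq X\cup\{x\}$ for some perfect set $C$.

The encoding $w$ of $\mathbb{R}\setminus\mathbb{Q}$ belongs to $\forall\A$: take for $C$ the
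point $x$ together with a sequence of Cantor sets of irrationals converging to $x$. Let
$\rho$ be an accepting run of some automaton $\B$ on $w$. Color each real $y$ by
$(\rho(y^-),w(y),\rho(y^+))$, and choose an open interval $I$ in which each color that occurs
is dense. Let $P$ be the set of states in these colors. All limit sets within $I$, including
those on the inner sides of its two ends, are equal to $P$.

Recolor $I$ as follows. Give its colors pairwise disjoint countable dense subsets of $I$, and
give all remaining points one of these colors whose letter is $0$. Such a color exists because
$I$ contains rationals. All the limit sets above are still $P$, so we obtain an accepting run
of $\B$ on the encoding of a set $X'$ with $X'\cap I$ countable. A perfect set that contains a
point of $I$ has uncountably many points in $I$. This encoding is therefore not in
$\forall\A$. \qed
\end{proof}

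The last result adapts to $\mathbb{Q}$ the obstruction to complementation
from~\cite{BBCR10}.

\begin{proposition}
Over $\mathbb{Q}$, automata are not closed under universal second-order quantification, and
hence not under complementation.
\end{proposition}

\begin{proof}
A set $X$ is scattered iff no $Y\subseteq X$ with at least two elements is densely ordered.
This has the form $\forall Y\,\psi$ with $\psi$ first-order, and an automaton recognizes
$\psi$~\cite{Cristau09}. Suppose that an automaton with $n$ states accepts the encodings of
all scattered subsets of $\mathbb{Q}$. Let $z_0$ encode a singleton, and let
$z_{k+1}=z_k^\omega z_k^{-\omega}z_k^\omega z_k^{-\omega}$. Each $z_k$ encodes a scattered
subset of $\mathbb{Q}$.

Take an accepting run on $z_n$. As in Lemma~\ref{lem:shuffle}, on some occurrence of some
$z_{k+1}$, the limit sets of the four powers all equal the set $P$ of states visited on it.
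The middle factor $z_k^{-\omega}z_k^\omega$ then has a $P$-admissible summary and visits all of
$P$. The state $g$ at the gap that precedes it satisfies $P\to g\to P$. By the construction of
Lemma~\ref{lem:glue}, the shuffle of this factor can be inserted at that gap. The word obtained
is accepted, is indexed by $\mathbb{Q}$, and encodes a set that is not scattered. \qed
\end{proof}

\section{Conclusions}

The extension of universal first-order quantification to automata on linear orderings, proposed
in~\cite{BFV23}, is possible on countable domains and impossible for arbitrary automata over
$\mathbb{R}$. Over any countable domain, every formula built from automaton-recognizable atoms by
conjunction, disjunction, first-order quantifiers and existential second-order quantifiers is
thus recognized by an automaton, even where complementation is not available.

Our construction is a worst-case result, and we make no claim about its behavior in practice. In
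particular, listing the limit transitions of its output may cost a further exponential. A gap
also remains between the exponent $O(m^2n^6)$ and the lower bound $\Omega(m)$. Finally, the
automaton of Theorem~\ref{thm:reals} relies on guessing a perfect set. It would be interesting to
find a structural class of automata over $\mathbb{R}$ that covers first-order logic and admits a
direct algorithm for universal quantification.

\begin{thebibliography}{99}

\bibitem{BBCR10}
Bedon, N., B\`es, A., Carton, O., Rispal, C.: Logic and rational languages of words indexed by
linear orderings. Theory Comput. Syst. \textbf{46}(4) (2010)

\bibitem{BeC06}
B\`es, A., Carton, O.: A Kleene theorem for languages of words indexed by linear orderings.
Int. J. Found. Comput. Sci. \textbf{17}(3), 519--542 (2006)

\bibitem{BFV23}
Boigelot, B., Fontaine, P., Vergain, B.: Universal first-order quantification over automata.
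arXiv:2306.04210 (2023)

\bibitem{BFV24}
Boigelot, B., Fontaine, P., Vergain, B.: Non-emptiness test for automata over words indexed by
the reals and rationals. In: Proc. CIAA (2024)

\bibitem{BrC26}
Braipson, T., Clara, T.: Constructible words characterize rational languages of words indexed by
scattered linear orderings. In: Proc. MFCS (2026), arXiv:2607.01858

\bibitem{BC07}
Bruy\`ere, V., Carton, O.: Automata on linear orderings. J. Comput. Syst. Sci. \textbf{73}(1),
1--24 (2007)

\bibitem{Buchi62}
B\"uchi, J.R.: On a decision method in restricted second order arithmetic. In: Proc. Intl. Congr.
on Logic, Methodology and Philosophy of Science (1962)

\bibitem{CCP18}
Carton, O., Colcombet, T., Puppis, G.: An algebraic approach to MSO-definability on countable
linear orderings. J. Symb. Logic \textbf{83}(3) (2018)

\bibitem{Colcombet10}
Colcombet, T.: Factorization forests for infinite words and applications to countable scattered
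linear orderings. Theor. Comput. Sci. \textbf{411} (2010)

\bibitem{CS15}
Colcombet, T., Sreejith, A.V.: Limited set quantifiers over countable linear orderings. In: Proc.
ICALP, Part II, pp. 146--158 (2015)

\bibitem{Cristau09}
Cristau, J.: Automata and temporal logic over arbitrary linear time. In: Proc. FSTTCS (2009),
arXiv:1101.1731

\bibitem{GMT25}
Gimbert, H., Mascle, C., Totzke, P.: Optimal sequential flows. Preprint (2025)

\bibitem{Jecker21}
Jecker, I.: A Ramsey theorem for finite monoids. In: Proc. STACS (2021), arXiv:2101.05895

\bibitem{LL66}
L\"auchli, H., Leonard, J.: On the elementary theory of linear order. Fund. Math. \textbf{59}(1),
109--116 (1966)

\bibitem{Pin}
Pin, J.-\'E.: Mathematical Foundations of Automata Theory. Lecture notes (2020)

\bibitem{RC05}
Rispal, C., Carton, O.: Complementation of rational sets on countable scattered linear orderings.
Int. J. Found. Comput. Sci. \textbf{16}(4), 767--786 (2005)

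\bibitem{Shelah75}
Shelah, S.: The monadic theory of order. Ann. Math. \textbf{102}, 379--419 (1975)

\bibitem{Simon90}
Simon, I.: Factorization forests of finite height. Theor. Comput. Sci. \textbf{72}, 65--94 (1990)

\end{thebibliography}

\end{document}
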